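# On the Number of Samples Needed to Learn Ising Graphs with a Fixed Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an $\ell_1$-regularized approximate likelihood can recover the graph of an Ising model when the approximation to the log-partition function is chosen as favorably as possible. We consider models on $p$ variables with degree at most three, bounded fields, and edge weights between a sufficiently small and a sufficiently large constant in magnitude. The approximation may be any variational approximation that does not depend on the sample size, tractable or not, and the penalty may follow any deterministic schedule. We prove that if the estimator recovers the signed graph of every such model at all sample sizes from $n_0$ on, then $n_0=\Omega(p)$. Nodewise logistic regression with thresholding needs only $O(\log p)$ samples on the same models. The bound uses no complexity assumption, and a fixed approximation attains it. We also show that an approximation designed for one particular sample size attains $O(\log p)$. We do not claim that either of these two approximations is tractable.

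## 1. Introduction

An Ising model is a distribution over $p$ binary variables whose interactions are the edges of an undirected graph. Structure learning asks for this graph given $n$ independent samples. The edges are the nonzero pairwise parameters, so a natural estimator maximizes the likelihood under an $\ell_1$ penalty. Since the likelihood contains an intractable log-partition function, one substitutes a variational approximation, such as the Bethe approximation (Lee et al., 2007) or the log-determinant relaxation (Banerjee et al., 2008).

Yang & Ravikumar (2011) analyzed these estimators as a single class. They proved that any member recovers all sufficiently strong edges, and no false ones, from a number of samples logarithmic in $p$, under conditions on the accuracy, smoothness and incoherence of the approximation at the true parameter. They then proposed a search for the approximations under which such conditions are weakest.

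Later work on other estimators suggests a goal for that search. Bresler (2015), Vuffray et al. (2016), Klivans & Meka (2017) and Wu et al. (2019) gave nodewise methods that need no incoherence condition. With degrees and weights bounded, and edge weights bounded away from zero, these methods use $O(\log p)$ samples, which is the optimal order (Santhanam & Wainwright, 2012). One might hope that a good enough approximation would do the same for the joint likelihood.

The known negative results leave this possibility open. Bento & Montanari (2009) showed that particular algorithms, including correlation thresholding, fail when interactions are strong. Heinemann & Globerson (2011) identified marginals that learning with the Bethe approximation cannot reproduce. Bresler et al. (2014) and Montanari (2015) proved that estimating parameters from sufficient statistics is computationally hard in general, and Jayakumar et al. (2026) showed how higher moments restore tractability. None of these results bounds the sample size needed by the best member of the class. Lower bounds for whole classes of $M$-estimators are known in sparse linear regression (Zhang et al., 2017), but we know of none for this class.

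We determine that sample size up to constants. Fix a degree bound of at least three, a small lower bound on the edge weights, and a large upper bound on the weights and fields. Among approximations that do not depend on $n$, combined with any deterministic penalty schedule, the best possible threshold for signed graph recovery is $\Theta(p)$. The lower bound applies to the exact likelihood, and it persists when the true edge set is revealed and only the signs are sought. Under an additional regularity condition, it also holds for the unsigned graph.

The obstruction is that a sparse solution sees the data only through the moments on its own support. We construct a model whose *noisy* moments on the support essentially coincide with the *exact* moments of a second model, in which one edge has a different sign. The discrepancy comes from many small gadgets, each of which overfits by order $1/n$. Long-range order adds these errors up at a single edge. This is a form of the incidental parameter bias of Neyman & Scott (1948); the use of ordered spin systems as two-state devices is familiar from hardness reductions (Sly, 2010). An estimator that is right about the second model in the large-sample limit must be wrong about the first. In agreement with this explanation, we show that the obstruction disappears when the approximation itself may depend on $n$.

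## 2. Review, Setup and Notation

### 2.1. Ising Models

Let $V=\{1,\dots,p\}$, and let $I$ consist of all nodes and all unordered pairs of nodes. For $x\in\{-1,1\}^p$, let $\phi(x)\in\mathbb R^I$ have coordinates $x_s$ and $x_sx_t$. The Ising model with parameter $\theta\in\mathbb R^I$ is
$$\mathbb P_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\},$$
and its moments are $\mu(\theta)=\nabla A(\theta)$. We write $E(\theta)$ for the set of pairs with $\theta_{st}\ne0$. The *signed graph* $\operatorname{sgn}\theta\in\{-1,0,1\}^I$ has entries $\operatorname{sign}(\theta_{st})$ on pairs and zero on nodes.

Let $\Theta=\Theta(p,d,\alpha,\beta)$ be the set of parameters whose graph has degree at most $d$ and which satisfy
$$\alpha\le|\theta_{st}|\le\beta\quad\text{on }E(\theta),\qquad|\theta_s|\le\beta\quad\text{on }V.\tag{1}$$
We call $\theta\in\Theta$ *interior* if all inequalities in (1) are strict. Unmarked norms are Euclidean.

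### 2.2. Variational Approximations

Following Wainwright & Jordan (2008), an *approximation* to $A$ is a function
$$B(\theta)=\sup_{\mu\in\mathcal L}\ \langle\theta,\mu\rangle-B^*(\mu),\tag{2}$$
where $\mathcal L$ replaces the marginal polytope and $B^*$ replaces the negative entropy. We require only that $\mathcal L\subset\mathbb R^I$ be nonempty and bounded, and that $B^*:\mathcal L\to\mathbb R$ be bounded below.

Then $B$ is convex and Lipschitz, even if $B^*$ is not convex. The definition includes $A$ itself and the Bethe, Kikuchi, tree-reweighted and log-determinant approximations, with the supremum taken globally. We allow $B$ to depend on $p,d,\alpha,\beta$. It need not be tractable or close to $A$.

## 3. Graphical Model Selection

Let $\hat\phi$ be the average of $\phi$ over $n$ independent samples from $\mathbb P_{\theta^*}$. The estimators of Yang & Ravikumar (2011) are
$$\hat\theta\in\arg\min_\theta\ -\langle\theta,\hat\phi\rangle+B(\theta)+\lambda_n\|\theta\|_{1,E},\tag{3}$$
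where $\|\theta\|_{1,E}=\sum_{s<t}|\theta_{st}|$. The schedule $\lambda=(\lambda_n)$ is any deterministic nonnegative sequence.

We say that (3) *succeeds* if it has a solution and every solution has signed graph $\operatorname{sgn}\theta^*$. The *sample threshold* $n^*(B,\lambda)$ is the least $n_0$ such that (3) succeeds with probability at least $0.9$ for every $n\ge n_0$ and every $\theta^*\in\Theta$. It is infinite if no such $n_0$ exists.

Our benchmark is Theorem 1 of Wu et al. (2019). If $|\theta^*_s|+\sum_t|\theta^*_{st}|\le W$ for all $s$, then $\ell_1$-constrained logistic regression estimates every edge weight to within $\epsilon$, with probability $1-\gamma$, from $O(W^2\exp(12W)\epsilon^{-4}\log(p/\gamma))$ samples. Taking $\epsilon=\alpha/3$ and thresholding at $\alpha/2$ recovers every signed graph in $\Theta$ from $O(\log p)$ samples, for fixed $d,\alpha,\beta,\gamma$.

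## 4. Sparsistency

### 4.1. A Lower Bound for Every Approximation

Our first assumption asks that the estimator work, with some probability, when $p$ is fixed and data are unlimited. It holds whenever $n^*(B,\lambda)$ is finite.

**Assumption 1.** For every $\theta^*\in\Theta$,
$$\liminf_{n\to\infty}\ \mathbb P_{\theta^*}\big(\text{some solution of (3) has signed graph }\operatorname{sgn}\theta^*\big)>0.$$

The second assumption is needed only for conclusions about the unsigned graph.

**Assumption 2.** Either $B$ is differentiable, or Assumption 1 holds with solutions whose nonzero edge weights are bounded away from zero, by a constant that may depend on $\theta^*$ but not on $n$.

The first alternative holds for $B=A$, and whenever $B^*$ is continuous and strictly convex on a compact convex $\mathcal L$. The second follows from an error bound $\|\hat\theta-\theta^*\|_\infty\le\alpha/2$.

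**Theorem 1.** *There are absolute constants $\alpha_0,\beta_0,c_0,C_0>0$ with the following property. Let $d\ge3$, $0<\alpha\le\alpha_0$ and $\beta\ge\beta_0$. Let $(B,\lambda)$ satisfy Assumption 1, and suppose that*
$$C_0(\log p+\alpha^{-2})\le n\le c_0\,p/\alpha.\tag{4}$$

*(a) There is $\theta^*\in\Theta$ such that, with probability at least $0.9$, no solution of (3) has signed graph $\operatorname{sgn}\theta^*$.*

*(b) If Assumption 2 also holds, there is $\theta^*\in\Theta$ such that, with probability at least $0.9$, no solution of (3) has edge set $E(\theta^*)$.*

### 4.2. Matching Upper Bounds

A fixed approximation achieves the linear order without an incoherence condition.

**Theorem 2.** *Let $d\ge1$ and $0<\alpha\le\beta$. Define $B$ by (2) with*
$$\mathcal L=[-3,3]^I,\qquad B^*(\mu)=\max_{\theta\in\Theta}\ \langle\theta,\mu\rangle-A(\theta).$$
*If $\lambda_n\le n^{-1/2}$ for all $n$, then $n^*(B,\lambda)\le C(d,\beta)\,p/\alpha^2$.*

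For large $p$, the value $n=\lfloor c_0p/\alpha\rfloor$ satisfies (4). Theorems 1(a) and 2 therefore give the following.

**Corollary 1.** *For fixed $d\ge3$, $0<\alpha\le\alpha_0$ and $\beta\ge\beta_0$, and all large $p$,*
$$c_0\,p/\alpha\ \le\ \min_{B,\lambda}n^*(B,\lambda)\ \le\ C(d,\beta)\,p/\alpha^2.$$

If the approximation is designed for a single sample size, the form (3) costs almost nothing.

**Theorem 3.** *Fix $n$. Suppose that some estimator, of any kind, recovers $\operatorname{sgn}\theta^*$ from $n$ samples with error probability at most $\gamma$ for every $\theta^*\in\Theta$. Then there are an approximation $B_n$ and a number $\bar\lambda>0$ such that (3), with $B=B_n$ and any $\lambda_n\in[0,\bar\lambda]$, succeeds at that sample size with probability at least $1-4\gamma$ for every $\theta^*\in\Theta$.*

By the result of Wu et al. (2019), Theorem 3 applies with $n=O(\log p)$ for fixed $d,\alpha,\beta,\gamma$.

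*Discussion.* The theorem of Yang & Ravikumar (2011) concludes that there are no false edges and that the $\ell_\infty$ error is small, at all sample sizes above a threshold. By Theorem 1, no approximation gives this conclusion on all of $\Theta$, with error below $\alpha$, from a threshold that is $o(p)$. A logarithmic guarantee must therefore restrict the model beyond (1).

Theorem 3 shows that the loss is caused neither by convexity nor by the reduction to $\hat\phi$. It arises because $n$ enters (3) only through $\lambda_n$. Indeed, for large $p$ and parameters as in Theorem 1, an approximation that succeeds throughout $\Theta$ at $n=C\log p$, with $C$ large, must violate Assumption 1. It fails on some model when given more data.

Theorem 1 does not cover data-dependent penalty levels or the thresholding of a dense solution. It also uses strong interactions, and makes no claim for small $\beta$.

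## 5. The Hard Models

From here through the proof of Theorem 1, the positive constants $c,C$ and those in $O(\cdot)$ are absolute unless a dependence is shown.

### 5.1. Explicit Construction

*Magnets.* Take the honeycomb lattice on the $L\times L$ rhombic torus, with $L\ge3$. It has $2L^2$ vertices and $3L^2$ edges. Subdivide each edge once and call the result $\Lambda$. Translations and rotations act transitively on the edges of $\Lambda$. Attach a pendant vertex, the *handle*, to one subdividing vertex. The other $N=3L^2-1$ subdividing vertices are the *ports*. A *magnet* is this graph with zero fields and a common edge weight $b_0$.

There is an absolute $b\ge2$ such that, for $b_0\ge b-1$ and every $L$, all pair correlations in a magnet are at least $0.9$. This is the standard argument of Peierls (1936). Summing out the subdividing vertices leaves a honeycomb model with weight $K=\frac12\log\cosh 2b_0$. Two unequal spins are separated by a minimal cut whose edges all disagree, and a given cut of size $j$ does so with probability at most $\exp(-2Kj)$. The cut is dual to one contour surrounding one of the two spins, or to two contours winding around the torus, so there are at most $C^j$ candidates. The sum over $j$ tends to zero as $b_0\to\infty$, uniformly in $L$. So does the probability that a subdividing vertex or the handle disagrees with a neighbor.

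*Gadgets.* A gadget joins two spins $s,t$ through eight internal spins $y_1,\dots,y_4,y_1',\dots,y_4'$. It contributes
$$b_1\,(sy_1+y_4y_4'+y_1't)+b_2\,\big(\chi(y)+\chi(y')\big)$$
to the exponent, where
$$\chi(y)=y_1y_2-y_1y_3+y_2y_4+y_3y_4.$$
Thus it consists of three bridges and two four-cycles. The two paths around each cycle cancel.

*The model.* Take two magnets, with handles $u,v$ and ports $s_1,\dots,s_N$ and $t_1,\dots,t_N$. For each $g$, join $s_g$ to $t_g$ by a gadget. Add a spin $w$, edges $uw$ and $wv$ of weight $1/2$, and the *special edge* $e=uv$ of weight $\tau$. Set all fields to zero. This uses $34L^2-5\le12N$ vertices, each of degree at most three. Leave the rest of the $p$ vertices isolated, and call the resulting parameter $\theta(b_0,b_1,b_2,\tau)$.

Let $S$ consist of $V$ and all the edges just described, including $e$. Let $z$ be the signed graph obtained when $b_0,b_1,b_2,\tau$ are all positive. In particular, $z_e=1$.

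### 5.2. Noise That Imitates an Edge

The next proposition says that sampling noise makes an absent or negative special edge look positive. The shift $\Delta$ will absorb the difference between the penalties used at two sample sizes.

**Proposition 1.** *With suitable constants in Theorem 1, let $d,\alpha,\beta,n$ be as there. Let $|\Delta|\le5\alpha$ and $\tau\in\{0,-\alpha\}$. There is an $L$ such that $\theta^*=\theta(b,1,1,\tau)$ belongs to $\Theta$ and has the following property. With probability at least $0.9$, there is an interior $\theta'\in\Theta$ with $\operatorname{sgn}\theta'=z$ and*
$$\mu_j(\theta')=\hat\phi_j-\Delta z_j\quad(j\in S\setminus\{e\}),\qquad\mu_e(\theta')=\hat\phi_e-6\alpha.\tag{5}$$

The proofs follow the references.

**Summary.** For bounded-degree Ising models with a sufficiently wide constant range of weights, the best sample threshold for signed graph recovery with a fixed variational approximation and a deterministic $\ell_1$ schedule is linear in $p$. Reaching the logarithmic order within this class requires the approximation itself to change with the sample size.

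## 6. Proofs of Lemmas and Propositions

We begin with a curvature bound of a known type; see Vuffray et al. (2016) and Anshu et al. (2021).

**Lemma 1** (Curvature). *Let $\theta$ and $h$ be supported on the nodes and edges of a graph of degree at most $k$, with $\|\theta\|_\infty\le K$. Then $h^\top\nabla^2A(\theta)h\ge c(k,K)\|h\|^2$.*

*Proof.* The left side is $\operatorname{Var}_\theta\langle h,\phi\rangle$. Condition on the spins outside an independent set $U$. The spins in $U$ become independent, with variances bounded below in terms of $k,K$. Hence
$$\operatorname{Var}_\theta\langle h,\phi\rangle\ge c(k,K)\sum_{s\in U}\mathbb E\Big(h_s+\sum_th_{st}X_t\Big)^2.$$
Every configuration of the neighbors of $s$ has probability bounded below in terms of $k,K$. By comparison with the uniform distribution, each expectation is at least $c(k,K)(h_s^2+\sum_th_{st}^2)$. Now average over the classes of a proper $(k+1)$-coloring. $\square$

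Let $T\in\mathbb R^{19}$ list the statistics of the eight internal nodes and eleven edges of a gadget. For a gadget parameter $\eta\in\mathbb R^{19}$, put
$$f(\eta;s,t)=\log\sum_{y,y'}\exp\langle\eta,T\rangle.$$
Its gradient and Hessian in $\eta$ are the conditional mean and covariance of $T$ given $(s,t)$.

**Lemma 2** (Gadget). *At the parameter of Section 5.1, with $b_1,b_2>0$, the following hold.*

*(a) The value of $f$ does not depend on $(s,t)$, and*
$$\nabla f=a_0+sa_1+ta_2,\qquad\nabla^2f=H+sH_1+tH_2+stD.$$

*(b) The vector $a_0$ vanishes on nodes and equals $\tanh b_1$ on bridges. On a cycle edge it equals $\frac12\tanh2b_2$ times the sign of that edge.*

*(c) The matrix $H$ is positive definite. The eigenvalues of $H^{-1}D$ lie in $[-1,1]$, are symmetric about zero with multiplicity, and are not all zero.*

*Proof.* Let $R$ negate $s$ and $y_1$ and exchange $y_2$ with $y_3$. Define $R'$ in the same way on $t,y'$. Both maps preserve the exponent, so $f$ is constant in $(s,t)$. Each coordinate of $T$ is fixed by $R$ or by $R'$, so its conditional mean is free of $s$ or free of $t$. Thus $\nabla f$ has no $st$ term. The expression for $\nabla^2f$ is the general form of a function of two spins. This proves (a).

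The sum of $\exp(b_2\chi(y))$ over $y_2,y_3$ equals $4\cosh2b_2$ for every $y_1,y_4$. Given $(s,t)$, the three groups $y_1$, $(y_4,y_4')$ and $y_1'$ are therefore independent, each governed by its bridge. Moreover,
$$\mathbb E[y_2\mid y_1,y_4]=\tfrac12(y_4+y_1)\tanh2b_2,\qquad\mathbb E[y_3\mid y_1,y_4]=\tfrac12(y_4-y_1)\tanh2b_2.$$
These formulas give (b). They also give
$$\operatorname{Cov}(y_1y_2,\,y_1'y_2'\mid s,t)=\tfrac14\,st\,\tanh^2(2b_2)\tanh^3b_1,$$
so $D\ne0$.

The matrix $H$ is the average of the four conditional covariances. If $h^\top Hh=0$, then $\langle h,T\rangle$ is a function of $(s,t)$ alone. The coordinates of $T$ are distinct monomials, each containing an internal spin, so $h=0$. The matrices $H\pm D$ are also averages of conditional covariances, which places the eigenvalues in $[-1,1]$. Finally, $R$ acts on $T$ by a signed permutation $P$ with $PHP^\top=H$ and $PDP^\top=-D$. Hence $H^{-1}D$ is similar to its negative. $\square$

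**Proof of Proposition 1.** Set $\beta_0=b+1$. Let $M\ge1$ be an absolute constant to be chosen at the end. Since $\alpha n\ge C_0/\alpha$ is large, we can choose $L$ so that
$$\varepsilon:=N/n\in[M\alpha,\,2M\alpha].$$
With $c_0=1/(24M)$ we have $12N\le p$, so $\theta^*\in\Theta$. We will choose $\alpha_0$ after $M$, making $\varepsilon$ as small and $N$ as large as needed. The constants below do not depend on $M$. We use $\alpha\le\varepsilon$ freely.

Let $S_0$ be $S$ without the isolated vertices, and put $\xi=(\hat\phi-\mu(\theta^*))_{S_0}$. We have $\mathbb E\|\xi\|^2\le|S_0|/n=O(\varepsilon)$. Markov's inequality, Hoeffding's inequality and (4) show that, with probability at least $0.95$,
$$\begin{gathered}\|\xi\|^2\le C\varepsilon,\qquad|\hat\phi_s|\le\tfrac12\ \text{ at all isolated vertices},\\ |\xi_j|\le\alpha\ \text{ on the three nodes and three edges of the triangle }uvw.\end{gathered}\tag{6}$$
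Steps 2 to 4 take place on this event. At an isolated vertex we set $\theta'_s=\operatorname{artanh}\hat\phi_s$, which satisfies (5). We ignore these vertices from now on.

*Step 1: absorbing the shift.* In $\theta(b_0,b_1,b_2,\tau)$, summing out the gadgets contributes a constant, by Lemma 2(a). The two magnets thus have their product law, reweighted by $1+\rho_0uv$, where
$$\rho_0=\tanh\big(\tau+\operatorname{artanh}(\tanh^2\tfrac12)\big)\in[0.21,\,0.22].$$
Let $\kappa_g\in[0.9,1]$ be the correlation between the handle and port $g$ in one magnet. By spin-flip symmetry,
$$\mathbb E[s_gt_g\mid u,v]=\kappa_g^2uv,\qquad\rho_g:=\mathbb E[s_gt_g]=\rho_0\kappa_g^2\in[\tfrac16,\tfrac14].\tag{7}$$
All node means vanish, each magnet keeps its own marginal law, and each gadget has mean vector $a_0$.

By edge transitivity, all edges of $\Lambda$ have the same correlation. Its derivative in $b_0$ is the variance of the sum of the edge statistics of $\Lambda$, divided by the number of those edges. By Lemma 1, this derivative is at least $c$ on $[b-1,b+1]$. Together with Lemma 2(b), this gives a deterministic parameter
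$$\theta^\circ=\theta\big(b+O(\alpha),\,1+O(\alpha),\,1+O(\alpha),\,0\big)$$
such that $\mu_j(\theta^\circ)=\mu_j(\theta^*)-\Delta z_j$ on all of $S_0$ except the two pendant edges and the three triangle edges. On those five edges the moments of $\theta^\circ$ and $\theta^*$ differ by $O(\alpha)$.

Write $\rho_g^*$ and $\rho_g^\circ$ for the values of $\rho_g$ under $\theta^*$ and $\theta^\circ$. From now on, $\kappa_g$ refers to $\theta^\circ$, while $a_i,H,H_i,D$ refer to $b_1=b_2=1$. Let $\eta^\circ$ be the gadget parameter of $\theta^\circ$. Its quantities $a_i^\circ,H^\circ,H_i^\circ,D^\circ$ differ from the unmarked ones by $O(\alpha)$.

*Step 2: solving the moment equations.* Let $m\in\mathbb R^{S_0}$ be the right side of (5), and let $r=m-\mu_{S_0}(\theta^\circ)$. Then $r=\xi$, apart from errors $O(\alpha)$ on the five exceptional edges. Thus $\|r\|=O(\sqrt\varepsilon)$.

By Lemma 1, the function $A(\theta)-\langle\theta,m\rangle$ is $c$-strongly convex on the unit ball about $\theta^\circ$ in $\mathbb R^{S_0}$. Its gradient at the center is $-r$. For small $\varepsilon$ it therefore has a stationary point $\theta'=\theta^\circ+\delta$ with $\|\delta\|=O(\sqrt\varepsilon)$. This point satisfies (5).

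The sum of the two Kullback–Leibler divergences between $\mathbb P_{\theta'}$ and $\mathbb P_{\theta^\circ}$ is $\langle\delta,r\rangle=O(\varepsilon)$. By Pinsker's inequality,
$$\|\mathbb P_{\theta'}-\mathbb P_{\theta^\circ}\|_{\rm TV}=O(\sqrt\varepsilon).\tag{8}$$
Since $\delta$ is small, every edge other than $e$ keeps its sign and has magnitude greater than $\alpha$, and all parameters have magnitude less than $\beta$. It remains to prove that $\theta'_e>\alpha$.

*Step 3: the coupling created by each gadget.* Let $\delta_g$ and $\xi_g$ be the blocks of $\delta$ and $\xi$ belonging to gadget $g$. Define
$$Q_g=H+\rho_g^\circ D,\qquad\zeta_g=\xi_g-\xi_{s_g}a_1-\xi_{t_g}a_2.$$
Lemma 2(c) and (7) give $Q_g\succeq\frac34H$. The vector $\zeta_g$ is the sample average of $T-\mathbb E_{\theta^*}[T\mid s_g,t_g]$ in gadget $g$. By (6), $\sum_g\|\zeta_g\|^2=O(\varepsilon)$.

The moment equations for this gadget read
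$$a_0^\circ+\xi_g=\mathbb E_{\theta'}\nabla f(\eta^\circ+\delta_g;s_g,t_g).$$
Under $\theta'$ the means of $s_g$ and $t_g$ are exactly $\xi_{s_g}$ and $\xi_{t_g}$. By (8), the mean of $\nabla^2f(\eta^\circ;s_g,t_g)$ is $Q_g+O(\sqrt\varepsilon)$. The third derivatives of $f$ are bounded by an absolute constant, so Taylor expansion gives
$$\xi_g=\xi_{s_g}a_1^\circ+\xi_{t_g}a_2^\circ+Q_g\delta_g+O(\sqrt\varepsilon\,\|\delta_g\|).$$
Hence $\|\delta_g-Q_g^{-1}\zeta_g\|\le C\sqrt\varepsilon\,(\|\delta_g\|+|\xi_{s_g}|+|\xi_{t_g}|)$. Squaring and summing,
$$\sum_g\|\delta_g-Q_g^{-1}\zeta_g\|^2=O(\varepsilon^2).\tag{9}$$

Under $\theta'$, summing out gadget $g$ leaves fields on its two ports and a coupling $J_gs_gt_g$, where
$$J_g=\tfrac14\sum_{s,t=\pm1}st\,f(\eta^\circ+\delta_g;s,t)=\tfrac12\delta_g^\top D^\circ\delta_g+O(\|\delta_g\|^3).$$
The constant and linear terms vanish by Lemma 2(a). Put
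$$q_g=\tfrac12\,\zeta_g^\top Q_g^{-1}DQ_g^{-1}\zeta_g.$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_g|J_g|=O(\varepsilon),\qquad\sum_g|J_g-q_g|=O(\varepsilon^{3/2}).\tag{10}$$

*Step 4: transfer to the special edge.* Let $Y=\sum_gJ_gs_gt_g$, so that $|Y|=O(\varepsilon)$ in every configuration. After the gadgets are summed out, $Y$ is the only interaction between the magnets outside the triangle. Let $\nu_{u,v}$ be the conditional law of the magnets given $(u,v)$ when $Y$ is omitted. Its normalizing constant is a function of $u$ times a function of $v$.

The marginal of $\mathbb P_{\theta'}$ on $(u,v,w)$ is therefore an Ising model whose $uv$ weight is $\theta'_e+J$, where
$$J=\tfrac14\sum_{u,v=\pm1}uv\,\log\mathbb E_{\nu_{u,v}}\exp(Y).$$
The conditional law under $\theta'$ has density $1+O(\varepsilon)$ with respect to $\nu_{u,v}$. Each value of $(u,v)$ has probability at least $1/6$ under $\theta^\circ$, so (8) also holds conditionally. Thus
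$$\log\mathbb E_{\nu_{u,v}}\exp(Y)=\mathbb E_{\theta'}[Y\mid u,v]+O(\varepsilon^2)=\mathbb E_{\theta^\circ}[Y\mid u,v]+O(\varepsilon^{3/2}).$$
By (7) and (10), $J=Z+O(\varepsilon^{3/2})$, where $Z=\sum_g\kappa_g^2q_g$.

By (5) and (6), the six moments of the triangle under $\theta'$ are within $O(\alpha)$ of those under $\theta^\circ$. The latter are the moments of the fixed three-spin model with weights $(\frac12,\frac12,0)$ and no fields. The moment map of the three-spin family is injective and has a smooth inverse. Hence $\theta'_e+J=O(\alpha)$, and
$$\theta'_e=-Z+O(\varepsilon^{3/2}+\alpha).\tag{11}$$

*Step 5: the sign of $Z$.* We now take expectations over the sample, without conditioning on (6). The vector $\zeta_g$ has mean zero and covariance $(H+\rho_g^*D)/n$. Let $\omega$ run over the eigenvalues of $H^{-1}D$. Pairing $\omega$ with $-\omega$ gives
$$\mathbb Eq_g=\frac1{2n}\sum_\omega\frac{\omega(1+\rho_g^*\omega)}{(1+\rho_g^\circ\omega)^2}=\frac1n\sum_{\omega>0}\omega^2\,\frac{\rho_g^*\big(1+(\rho_g^\circ\omega)^2\big)-2\rho_g^\circ}{\big(1-(\rho_g^\circ\omega)^2\big)^2}.$$
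By (7), each numerator in the last sum is at most $\frac14\cdot\frac{17}{16}-\frac13<-\frac1{15}$. By Lemma 2(c), the sum is not empty. Therefore $\mathbb EZ\le-2c_1\varepsilon$ for an absolute $c_1>0$.

To bound the variance, condition on the magnet spins in all $n$ samples. The $\zeta_g$ become independent, and each is an average of $n$ independent, bounded, centered vectors. Each thus has conditional fourth moment $O(n^{-2})$, and the conditional variance of $Z$ is $O(N/n^2)$.

The conditional mean of $q_g$ is $1/n$ times an affine function, with bounded coefficients, of the sample averages of $s_g$, $t_g$ and $s_gt_g$. Its standard deviation is $O(n^{-3/2})$. Combining the two contributions,
$$\operatorname{Var}Z=O(N/n^2+N^2/n^3)=O(\varepsilon^2/N).$$
For large $N$, Chebyshev's inequality gives $Z\le-c_1\varepsilon$ with probability at least $0.95$.

With probability at least $0.9$, this event and (6) both hold, and (11) gives
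$$\theta'_e\ge c_1\varepsilon-C\varepsilon^{3/2}-C\alpha.$$
Choose $M$ so that $c_1M/2>C+1$. Then choose $\alpha_0$ small enough for the preceding steps and so that $C\sqrt{2M\alpha_0}\le c_1/2$. We obtain $\theta'_e>\alpha$. $\square$

## 7. Proofs of the Sparsistency Theorems

Suppose that Assumption 1 holds, and put $\lambda_\infty=\liminf_k\lambda_k$. This number is finite: since $B$ is Lipschitz, a sufficiently large penalty forces every edge weight to zero. The next lemma compares the estimator at sample size $n$ with its large-sample behavior on another model.

**Lemma 3** (Comparison). *Suppose that Assumption 1 holds. Let $\theta'\in\Theta$ be interior, and put $z=\operatorname{sgn}\theta'$ and $S=V\cup E(\theta')$. Let $e\in E(\theta')$, and suppose that*
$$\mu_j(\theta')=\hat\phi_j-(\lambda_n-\lambda_\infty)z_j\qquad(j\in S\setminus\{e\}).$$
*Put $\Gamma=z_e(\mu_e(\theta')-\hat\phi_e)$, and let $\hat\theta$ be a solution of (3) supported in $S$.*

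*(a) If $z_e\hat\theta_e<0$, then $\Gamma\ge\lambda_n+\lambda_\infty$.*

*(b) If $\hat\theta_e=0$ and Assumption 2 holds, then $\Gamma\ge-\lambda_n$.*

*Proof.* Let $B_S$ be the restriction of $B$ to $\mathbb R^S$, and let $F$ be its convex conjugate. Stationarity of $\hat\theta$ gives
$$\psi:=\hat\phi_S-\lambda_n\hat z\in\partial B_S(\hat\theta)$$
for some subgradient $\hat z\in\mathbb R^S$ of $\|\cdot\|_{1,E}$ at $\hat\theta$.

Fix a subsequence along which $\lambda_k\to\lambda_\infty$. Consider any $\theta\in\Theta$ with signed graph $z$. By Assumption 1 and the law of large numbers, there are realizations $\phi^k\to\mu(\theta)$ of the empirical moments, with solutions $\theta^k$ of signed graph $z$. These satisfy
$$\phi^k_S-\lambda_kz\in\partial B_S(\theta^k),\qquad\text{equivalently}\qquad\theta^k\in\partial F(\phi^k_S-\lambda_kz).$$
Hence $\mu_S(\theta)-\lambda_\infty z$ lies in the closure of the convex set $\operatorname{dom}F$.

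This holds for all $\theta\in\mathbb R^S$ near $\theta'$. The map $\mu_S$ is open on $\mathbb R^S$, since its Jacobian is positive definite. Therefore
$$\psi':=\mu_S(\theta')-\lambda_\infty z$$
is an interior point of $\operatorname{dom}F$, and $\partial F$ is bounded near it. Taking $\theta=\theta'$, we may pass to a limit point $\bar\theta$ of the $\theta^k$. Then $\psi'\in\partial B_S(\bar\theta)$, and $z$ is a subgradient of $\|\cdot\|_{1,E}$ at $\bar\theta$. Under the second alternative of Assumption 2, we can also arrange that $\bar\theta_e\ne0$.

Monotonicity of $\partial B_S$ gives
$$\langle\hat\theta-\bar\theta,\ \psi-\psi'\rangle\ge0.\tag{12}$$
For $j\ne e$ we have $\psi_j-\psi'_j=\lambda_n(z_j-\hat z_j)$. The corresponding term of (12) is zero at a node. It is nonpositive at an edge, by monotonicity of the subdifferential of the absolute value. Thus $(\hat\theta_e-\bar\theta_e)(\psi_e-\psi'_e)\ge0$.

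In case (a), and in case (b) when $\bar\theta_e\ne0$, we have $z_e(\hat\theta_e-\bar\theta_e)<0$. It follows that
$$0\ge z_e(\psi_e-\psi'_e)=-\Gamma-\lambda_nz_e\hat z_e+\lambda_\infty.\tag{13}$$
In the remaining case, $\hat\theta_e=\bar\theta_e=0$ and $B$ is differentiable. Then (12) is an equality, so the supporting affine function at $\bar\theta$ with slope $\psi'$ also touches $B_S$ at $\hat\theta$. Differentiability gives $\psi=\psi'$, and (13) holds again.

Part (a) follows from (13) because $z_e\hat z_e=-1$. Part (b) follows because $|\hat z_e|\le1$. $\square$

**Proof of Theorem 1.** We distinguish two ranges of the penalty.

*Large penalties: $\lambda_n+\lambda_\infty>5\alpha$.* Let $\theta^*$ have zero fields and the single edge $e=\{1,2\}$, of weight $\alpha$. By (4) and Hoeffding's inequality, with probability at least $0.9$,
$$|\hat\phi_1|,|\hat\phi_2|\le\alpha,\qquad|\hat\phi_e|\le2\alpha,\qquad\max_s|\hat\phi_s|\le\tfrac12.$$
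On this event, suppose that a solution $\hat\theta$ has edge set $\{e\}$. Let $\theta'$ have the single edge $e$, of weight $-2\alpha\operatorname{sign}(\hat\theta_e)$, with fields chosen so that $\mu_s(\theta')=\hat\phi_s$ for all $s$. The fields are $O(\alpha)$ at nodes $1,2$ and at most $\operatorname{artanh}\frac12$ in magnitude elsewhere, so $\theta'$ is interior.

In a two-spin model with edge weight $K$, the normalizing constant $\mathcal Z$ is at least $4\cosh K$, and the covariance is $8\sinh(2K)/\mathcal Z^2$. The covariance thus has magnitude at most $\tanh|K|$. Hence $|\mu_e(\theta')|\le2\alpha+\alpha^2$ and $\Gamma<5\alpha$, contradicting Lemma 3(a). No solution has the correct edge set, which proves both parts in this range.

*Small penalties: $\lambda_n+\lambda_\infty\le5\alpha$.* Apply Proposition 1 with $\Delta=\lambda_n-\lambda_\infty$. With probability at least $0.9$, it supplies a $\theta'$ that meets the hypotheses of Lemma 3, with $\Gamma=-6\alpha<-\lambda_n$.

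For part (a), take $\tau=-\alpha$. A solution with the correct signed graph is supported in $S$ and has $\hat\theta_e<0$, contradicting Lemma 3(a). For part (b), take $\tau=0$. A solution with the correct edge set is supported in $S$ and has $\hat\theta_e=0$, contradicting Lemma 3(b). $\square$

In the proof of part (a), the models being compared have the same edge set, and stationarity is used only on that set and on $V$. Part (a) therefore also holds for the oracle version of (3), in which the minimization is restricted to the true edge set and Assumption 1 is read for that version.

For the upper bounds we use one observation. Let $F$ be a finite convex function on $\mathbb R^I$. Define $B$ by (2) with $\mathcal L=[-3,3]^I$ and $B^*=F$, and let $\lambda_n\le1$. The objective in (3) is coercive, so a solution exists. Every solution has $\psi\in\partial B(\hat\theta)$ for some $\psi$ within $\lambda_n$ of $\hat\phi$ in the $\ell_\infty$ norm. Since $\psi$ is interior to $\mathcal L$, duality gives
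$$\hat\theta\in\partial F(\psi),\qquad\|\psi-\hat\phi\|_\infty\le\lambda_n.\tag{14}$$

**Proof of Theorem 2.** Here $\partial F(\psi)$ is the convex hull of the maximizers of $\langle\theta,\psi\rangle-A(\theta)$ over the compact set $\Theta$. By (14), it suffices to show that every maximizer $\theta$ has signed graph $\operatorname{sgn}\theta^*$.

Put $h=\theta-\theta^*$, $r=\psi-\mu(\theta^*)$ and $S=V\cup E(\theta^*)$. The segment from $\theta^*$ to $\theta$ is supported on a graph of degree at most $2d$. Lemma 1 and the optimality of $\theta$ give, for some $c=c(d,\beta)$,
$$c\|h\|^2\le A(\theta)-A(\theta^*)-\langle h,\mu(\theta^*)\rangle\le\langle h,r\rangle\le\|h\|\|r_S\|+\|h\|^2\|r\|_\infty/\alpha.$$
The last step uses the fact that every nonzero coordinate of $h$ outside $S$ has magnitude at least $\alpha$.

Let $n\ge C(d,\beta)p/\alpha^2$. By Hoeffding's and Markov's inequalities, with probability at least $0.9$, every $\psi$ allowed in (14) satisfies
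$$\|r\|_\infty\le c\alpha/2,\qquad\|r_S\|\le6\sqrt{|S|/n}<c\alpha/2.$$
Then $\|h\|<\alpha$. Members of $\Theta$ with different signed graphs are at least $\alpha$ apart, so the signed graphs agree. $\square$

**Proof of Theorem 3.** We combine a least favorable prior with the known fact that posterior means can be written as penalized estimators; see Gribonval (2011) for the Gaussian case. We use the inequality of Fan (1972): if $\mathcal K$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $G(\pi,\nu)$ on $\mathcal K\times\mathcal K$ is continuous in $\pi$ and concave in $\nu$, then some $\pi$ satisfies $\sup_\nu G(\pi,\nu)\le\sup_\nu G(\nu,\nu)$.

The set $\Theta$ is a finite disjoint union of compact boxes $\Theta_z$, one for each signed graph $z$. Let $\mathcal K$ be the set of priors on $\Theta$, with the weak topology. The posterior probability of $\Theta_z$ depends on the data only through $\hat\phi$; denote it by $\pi(z\mid\hat\phi)$. Define
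$$G(\pi,\nu)=\int\mathbb E_\theta\big[1-\pi(\operatorname{sgn}\theta\mid\hat\phi)\big]\,\nu(d\theta).$$
This is linear in $\nu$. It is continuous in $\pi$ because the sample space is finite and the likelihoods are continuous and positive on $\Theta$. Under the marginal law of the data,
$$G(\nu,\nu)=\mathbb E\Big[1-\sum_z\nu(z\mid\hat\phi)^2\Big]\le2\,\mathbb E\Big[1-\max_z\nu(z\mid\hat\phi)\Big]\le2\gamma,$$
since the last expectation is the Bayes error. Fan's inequality gives a prior $\pi$ with $G(\pi,\nu)\le2\gamma$ for all $\nu$. Taking point masses and applying Markov's inequality, we obtain for every $\theta^*\in\Theta$,
$$\mathbb P_{\theta^*}\big(\pi(\operatorname{sgn}\theta^*\mid\hat\phi)>\tfrac12\big)\ge1-4\gamma.\tag{15}$$

For each $z$ with $\pi(\Theta_z)>0$, put
$$F_z(\mu)=\frac1n\log\int_{\Theta_z}\exp\big\{n\langle\theta,\mu\rangle-nA(\theta)\big\}\,\pi(d\theta).$$
This function is smooth and convex. Its gradient is an average of points of the box $\Theta_z$, and so lies in $\Theta_z$. Let $F=\max_zF_z$, and let $B_n$ be the approximation built from $F$ as in (14).

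On the event in (15), the maximum at $\hat\phi$ is attained only by $z=\operatorname{sgn}\theta^*$. Hence $F=F_z$ on a neighborhood of $\hat\phi$. There are finitely many values of $\hat\phi$, so a single $\ell_\infty$ radius $\bar\lambda\in(0,1]$ serves for all these neighborhoods. For $\lambda_n\le\bar\lambda$, (14) places every solution in $\Theta_z$. $\square$
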